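# The cost of reduction for confidence sets of Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set of regression models is usually computed after the $p$ candidate variables have been reduced to at most $d$. We determine how poorly a model must fit before it can be reliably excluded, when the same data serve for both phases. The setting is the Gaussian linear model with $n\ge 2d$ observations and unknown variance. Suppose that the reduction loses the true model with probability at most $\epsilon$, that the model under assessment omits at most $s$ true variables, and that $\kappa=\min\{\log(1/\epsilon),\log d\}$ grows faster than $\log 2s$. In the worst case over designs and reductions, the necessary and sufficient noncentrality is asymptotically
$$
s\min\Bigl\{2\log p,\ \frac{(\log d+\kappa)^2}{2\kappa}\Bigr\}.
$$
This has a bound free of $n$ and $p$, whereas direction-free tests need noncentrality of order $n^{1/2}$ even when the variance is known. The optimal procedure is not explicit. We also give an explicit test, valid in finite samples, that attains the bound when $s=1$. The guarantees concern one false model at a time, and an example shows that they have no dimension-free simultaneous version.

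*Some key words*: Co-sufficiency; Ehrhard's inequality; Minimax testing; Model uncertainty; Sample splitting; Variable screening.

## 1. Introduction

Cox and Battey (2017) proposed that a sparse regression analysis should report every small model that the data do not contradict. With many candidate variables this takes two phases. A reduction produces an encompassing set $\hat{\mathcal E}$ of variables, and the submodels of $\hat{\mathcal E}$ are then assessed one at a time. Because $\hat{\mathcal E}$ was chosen for its fit, an $F$ test of a submodel against it is miscalibrated.

Battey, Rasines and Tang (2025) address this with co-sufficient and ancillary tests that make no reference to $\hat{\mathcal E}$. These use every observation but have no preferred direction. Sample splitting keeps a direction but gives each phase only part of the sample. Their simulations compare the two approaches and produce large confidence sets under both. It is left open how much of the imprecision is due to the procedures, and how much is forced by the reduction.

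We answer this question in a minimax sense. The only property of the reduction that we use is the one on which the two-phase analysis already depends, namely that it retains the true model with high probability.

That property is surprisingly strong. Under the conditions in the abstract, the noncentrality needed to exclude a false model has a bound that does not involve the sample size, the number of candidate variables or the design. The reduction nevertheless has a cost. An encompassing set of $d$ variables fixed in advance requires noncentrality $2s\log d$. If the set is chosen from the data and fails with probability $d^{-c}$, where $0<c\le1$, then for large enough $p$ the worst-case requirement is multiplied by $(1+c)^2/(4c)$. No method of assessment avoids this factor.

## 2. Related literature and summary of contributions

### 2.1. Model assessment and sparse detection

Ferrari and Yang (2015) construct confidence sets of models from $F$ tests in low dimensions. Lewis and Battey (2025) study power when the dependence induced by reduction is absent, and Tse (2027) obtains finite-sample coverage from split likelihood ratios. Shah and Bühlmann (2018) calibrate general functions of the scaled residuals by simulation.

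If the reduction is ignored, the assessment of a model is a sparse detection problem. Baraud, Huet and Laurent (2003) combine $F$ tests over many alternatives. Detection boundaries are given by Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011) and Verzelen (2012). For very sparse alternatives with known variance, the critical noncentrality is of order $\min(s\log p,n^{1/2})$. Our lower bound uses the truncated second-moment method of this literature. The additional point is to find signals that survive screening while remaining undetectable.

### 2.2. Black-box selection and Gaussian convexity

Markovic, Taylor and Taylor (2019) re-run a selection algorithm on perturbed data in order to learn selection probabilities. Zrnic and Fithian (2024) correct only for selections that were plausible near the observed data. Banerjee (2026) bounds the loss of coverage by the information that the selection reveals. These papers concern a selected parameter. Our explicit test shares with them the idea of examining the selection rule near the data, but its null hypothesis is fixed.

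The upper bound rests on the inequality of Ehrhard (1983). Gozlan, Madiman, Roberto and Samson (2017), who attribute their observations to van Handel, use it to reduce a log-convex density to one dimension. This gives a sharp form, for such densities, of a theorem of Eldan and Lee (2018) and Lehec (2016). We borrow that reduction in Proposition 4.2.

### 2.3. Summary of contributions

The main result is Theorem 3.1, which gives the minimax noncentrality with its leading constant. Proposition 3.1 supplies the least favourable example, and §4 contains the ideas behind the matching upper bound. Section 5 gives the explicit test and a comparison with sample splitting, and §6 treats simultaneous exclusion. Most proofs are deferred to Appendix A.

## 3. Resolution of a confidence set of models

### 3.1. Formulation

Let $Y\sim N(X\theta,\sigma^2I_n)$, where $X$ is a fixed matrix with columns $x_1,\dots,x_p$ and $(\theta,\sigma)$ is unknown. The true model is $\mathcal E^*=\{j:\theta_j\ne0\}$. A *reduction of size $d$* is any measurable rule returning a set $\hat{\mathcal E}(Y)\subseteq[p]$ of at most $d$ variables. It may use independent randomisation, as Cox reduction does.

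A possibly randomised collection $\mathcal M$ of subsets of $\hat{\mathcal E}$ is a *confidence set of level $\alpha$* if
$$
\operatorname{pr}(\mathcal E^*\subseteq\hat{\mathcal E},\ \mathcal E^*\notin\mathcal M)\le\alpha\quad\text{for all }(\theta,\sigma).
$$

For a postulated model $\mathcal E$, let $\mathcal X$ be the span of its columns and put $m=n-\dim\mathcal X$. Let the columns of the $n\times m$ matrix $U$ be an orthonormal basis of $\mathcal X^\perp$. The lack of fit of $\mathcal E$ is measured by the noncentrality
$$
\lambda(\mathcal E)=\|\nu\|^2,\qquad \nu=U^\top X\theta/\sigma .
$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For an integer $s\ge1$ and $0\le\epsilon<1$, say that $\mathcal M$ has *resolution* $\lambda$ if $\operatorname{pr}(\mathcal E\in\mathcal M)\le\beta$ for all $\mathcal E,\theta,\sigma$ such that $\lambda(\mathcal E)\ge\lambda$ and
$$
|\mathcal E^*\setminus\mathcal E|\le s,\qquad \operatorname{pr}(\mathcal E^*\not\subseteq\hat{\mathcal E})\le\epsilon. \tag{3.1}
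$$
Thus the level is required everywhere, and power only where the reduction is reliable.

Let $\lambda^*=\lambda^*(n,p,d,s,\epsilon)$ be the infimum of those $\lambda$ such that every $n\times p$ design and every reduction of size $d$ admit a confidence set of level $\alpha$ and resolution $\lambda$.

### 3.2. The minimax resolution

Put
$$
\kappa=\min\{\log(1/\epsilon),\log d\},\qquad A_*=\frac{\log d+\kappa}{\sqrt{2\kappa}},\qquad \lambda_0=s\min\{2\log p,\ A_*^2\}.
$$
We consider any sequence of values of $(n,p,d,s,\epsilon)$ along which
$$
d\le\min(p,n/2),\qquad \kappa/\log(2s)\to\infty. \tag{3.2}
$$
For fixed $s$, the second condition says only that $d\to\infty$ and $\epsilon\to0$. There is no upper restriction on $p$.

**Theorem 3.1.** *Under (3.2), $\lambda^*/\lambda_0\to1$.*

The case $p=d$ corresponds to an encompassing set fixed in advance and gives $2s\log d$. As $p$ increases, the worst-case resolution at first follows the Bonferroni value $2s\log p$, as though there had been no reduction. It stops increasing at $p=\exp(A_*^2/2)$. Since
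$$
A_*^2=2\log d+\frac{(\log d-\kappa)^2}{2\kappa}, \tag{3.3}
$$
the reduction is free of cost to first order, uniformly in $p$, exactly when $\epsilon\le d^{-1+o(1)}$.

The lower bound holds in the following stronger form.

**Proposition 3.1.** *Assume (3.2), fix $0<\gamma<1$, and let $\sigma=1$ be known. Eventually there exist a design, a reduction of size $d$, a set $D$ of $\lfloor d/2\rfloor$ variables, and a finite family of vectors $\theta$ with $s$ nonzero entries, with the following properties.*

1. *For every $\theta$ in the family, $\operatorname{pr}(\mathcal E^*\not\subseteq\hat{\mathcal E})\le\epsilon$.*
2. *For every such $\theta$ and every $\mathcal E\subseteq D$, $\lambda(\mathcal E)\ge\{(1-\gamma)^2-o(1)\}\lambda_0$.*
3. *Uniformly over confidence sets of level $\alpha$ and over $\mathcal E\subseteq D$, the average of $\operatorname{pr}(\mathcal E\in\mathcal M)$ over the family is at least $1-\alpha-o(1)$.*

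The relevant columns of the design are nearly orthogonal. The reduction keeps $D$ and applies marginal screening (Fan and Lv, 2008) to a pool of other variables. Each signal is slightly smaller than the largest noise coordinate, so it cannot be detected. It is still large enough to rank among the top $d/2$ coordinates with high probability.

## 4. Distributional calculations for Gaussian alternatives

### 4.1. The co-sufficient sphere

Fix $\mathcal E$. Let $T$ be the projection of $Y$ on $\mathcal X$, and put $R=\|U^\top Y\|$ and $Q=U^\top Y/R$, so that $Y=T+RUQ$. The statistic $S=(T,R)$ is sufficient under $\mathcal E$. Given $S$, the density of $Q$ relative to the uniform law on the unit sphere of $\mathbb R^m$ is proportional to
$$
\exp(R\,\nu^\top q/\sigma). \tag{4.1}
$$
For uniform $Q$, the even moments of $\sqrt m\,Q_1$ are at most those of a standard normal variable. Hence
$$
\mathbb E\exp(\sqrt m\,\nu^\top Q)\le\exp(\|\nu\|^2/2). \tag{4.2}
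$$

The following calculation is classical; see, for example, Baraud (2002).

**Proposition 4.1.** *Let $\sigma$ be known. If the rejection probability of a test given $Y$ depends only on $R$, then its power at noncentrality $\lambda$ exceeds its size by at most $\frac12\{\exp(\lambda^2/2m)-1\}^{1/2}$.*

*Proof.* The power is unchanged by averaging $\nu$ uniformly over the sphere $\|\nu\|^2=\lambda$. The likelihood ratio of this mixture has null second moment $\mathbb E e^{\lambda Q_1}$, which is at most $e^{\lambda^2/2m}$ by (4.2). The Cauchy–Schwarz inequality gives the result. ∎

With $\sigma$ known, this covers the ancillary test of Battey, Rasines and Tang (2025). It also covers their Rayleigh test with any number of pseudo-replicates, because inner products and the law of the added noise are rotation invariant. Both tests therefore need noncentrality of order $n^{1/2}$. Under (3.2), $\lambda_0=n^{o(1)}$.

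### 4.2. Exchange of power for size

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $z_t=\Phi^{-1}(1-t)$.

**Proposition 4.2.** *Let $P_0=N(0,I_m)$, and let $P_1$ be a finite mixture of laws $N(\nu,I_m)$. Suppose that some test of $P_0$ against $P_1$ has size at most $\bar\Phi(r)$ and power at least $\Phi(z)$. Then for each $h>0$ some test has size at most $\bar\Phi(r+h)$ and power at least $\Phi(z-h)$.*

On the probit scale, then, power can be traded for size against any mixture on terms at least as good as against a simple alternative. The saving is large when the size is already small, because
$$
\bar\Phi(r+h)\le\bar\Phi(r)\exp(-rh-h^2/2). \tag{4.3}
$$

### 4.3. Replacement of the reduction by a fixed set

The event that variable $j$ is retained can be regarded as a test of the postulated model. It has power at least $1-\epsilon$ when $j$ is an omitted true variable. The sizes of these $p$ tests sum to at most $d$, whereas we need them to sum to at most $\alpha$.

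For variables that are rarely retained under the null hypothesis, Proposition 4.2 recovers the missing factor. The remaining variables form a fixed set of cardinality roughly $\exp(A_*^2/2)$ at most, and a Bonferroni correction deals with them. In the formal statement, $\varphi_j$ plays the role of the retention probability of variable $j$ given the data.

**Proposition 4.3.** *Let $G\sim N(\nu,I_m)$. For $J\subseteq[p]$ with $1\le|J|\le s$, let $\mathcal V_J\subseteq\mathbb R^m$ be a subspace of dimension at most $s$. Let $\varphi_1,\dots,\varphi_p:\mathbb R^m\to[0,1]$ be measurable, with $\sum_j\varphi_j\le d$. For $0<\alpha<1$ and $0<\epsilon<\beta\le1/2$, put*
$$
b=\log\frac{2d}{\alpha},\qquad h=\min\{z_\epsilon-z_\beta,\sqrt{2b}\},\qquad A=\min\Bigl\{\sqrt{2\log p},\ \frac bh+\frac h2+2\Bigr\}.
$$
*Let $\pi$ be a finitely supported distribution on pairs $(J,\nu)$ such that $\nu\in\mathcal V_J$, $\mathbb E_\nu\varphi_j(G)\ge1-\epsilon$ for all $j\in J$, and*
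$$
\|\nu\|\ge\sqrt s\,(A+1)+\sqrt{2\log(2/\alpha)}+z_\beta .
$$
*Then some test of $\nu=0$ has size at most $\alpha$ and $\pi$-average power at least $1-\beta$.*

Only one rarely retained variable in $J$ is needed for rejection. This is why $\lambda_0$ is linear in $s$. Appendix A.5 transfers the result to the co-sufficient sphere, which removes the unknown variance, and converts average power into uniform power.

## 5. An operational test

### 5.1. Deflation along the co-sufficient sphere

The optimal test is obtained from a minimax theorem. We now give a test that needs only $F$ tests and re-runs of the reduction.

Fix $\mathcal E$ with $m>s$. For $J\subseteq[p]\setminus\mathcal E$ with $1\le|J|\le s$, let $\mathcal V_J=\operatorname{span}\{U^\top x_j:j\in J\}$. Write $k$ for its dimension and $\Pi_J$ for the orthogonal projection on it, and disregard sets with $k=0$. Let $P_J$ be the $p$-value of the $F$ test of $\mathcal E$ against $\mathcal E\cup J$. It is the upper tail probability of the $\mathrm{Beta}\{k/2,(m-k)/2\}$ law at $\|\Pi_JQ\|^2$. Put
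$$
L=\sum_{i=1}^s\binom di,\qquad K=L/\alpha .
$$
When $KP_J<1$, let $x^2$ be the upper $KP_J$ quantile of the same Beta law, with $x>0$, and define the *deflated response*
$$
Y^J=T+RU\Bigl\{x\frac{\Pi_JQ}{\|\Pi_JQ\|}+\sqrt{1-x^2}\,\frac{Q-\Pi_JQ}{\|Q-\Pi_JQ\|}\Bigr\}.
$$
It has the same sufficient statistic as $Y$, but its $p$-value for $J$ is $K$ times larger.

The *deflation test* rejects $\mathcal E$ if some such $J\subseteq\hat{\mathcal E}(Y)$ satisfies
$$
KP_J<1\quad\text{and}\quad J\subseteq\hat{\mathcal E}(Y^J).
$$
The first condition is a Bonferroni correction within $\hat{\mathcal E}$, which alone would be invalid. The second requires $J$ to survive the reduction again after the evidence for it has been weakened. The test uses at most $L$ re-runs for each model assessed, and needs neither a variance estimate nor the value of $\epsilon$.

**Proposition 5.1.** *For every design and every reduction of size $d$, the deflation test of a correctly specified model with $m>s$ rejects with probability at most $\alpha$, conditionally on $S$.*

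*Proof.* Under the model and given $S$, the variable $P_J$ is uniform and independent of the two unit vectors in the definition of $Y^J$. Given also $KP_J<1$, the variable $KP_J$ is uniform. So for every measurable $f\ge0$,
$$
\mathbb E_0\bigl\{f(Y^J)\,1(KP_J<1)\mid S\bigr\}=K^{-1}\,\mathbb E_0\{f(Y)\mid S\}. \tag{5.1}
$$
The rejection probability is therefore at most $K^{-1}\sum_J\operatorname{pr}_0(J\subseteq\hat{\mathcal E}\mid S)\le L/K=\alpha$. ∎

**Theorem 5.1.** *Assume (3.2), fix $\gamma>0$, and put $\lambda_1=(s\log d+\kappa)^2/(2\kappa)$. The power of the deflation test tends to one, uniformly over designs, reductions of size $d$, models with $|\mathcal E|\le d$, and parameters satisfying (3.1) and $\lambda(\mathcal E)\ge(1+\gamma)\lambda_1$.*

When $s=1$ and $2\log p\ge A_*^2$, we have $\lambda_1=\lambda_0$, so the test is asymptotically minimax. For general $s$ in the same range of $p$, $\lambda_1\le s\lambda_0$.

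### 5.2. Comparison with sample splitting

No bound depending only on $(d,s,\epsilon)$ holds for the split-sample $F$ test.

**Proposition 5.2.** *Fix $d\ge1$, $0<\epsilon<1$ and a rational $0<\rho<1$. There is a sequence of designs with the following property. For any reductions of size $d$ based on the first $\rho n$ observations, there are vectors $\theta$ with one nonzero entry such that:*

1. *full-sample marginal screening eventually retains the true variable with probability at least $1-\epsilon$;*
2. *the noncentrality of the empty model tends to infinity;*
3. *the split-sample $F$ test of the empty model has power at most $\alpha+o(1)$.*

## 6. Simultaneous exclusion of false models

Resolution, like power, refers to one false model at a time. One might hope for a dimension-free threshold above which all false models are excluded together with high probability. There is none, even for models with a single variable.

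**Proposition 6.1.** *For each $0<\epsilon<1$ there is a constant $d$ with the following property. For all large $n$ there exist a design with $p=2^n$, a reduction of size $d$, and a finite family of vectors $\theta$ with one nonzero entry, such that, with $\sigma=1$ known:*

1. *$\operatorname{pr}(\mathcal E^*\not\subseteq\hat{\mathcal E})\le\epsilon$ throughout the family;*
2. *every confidence set of level $\alpha$ contains some one-variable model of noncentrality at least $7\log n$, with probability at least $1-\alpha-2\epsilon$ on average over the family.*

## 7. Closing discussion

Directions of departure need not be given up in order to use the whole sample. A reliable reduction supplies enough of them to bring the required noncentrality down from order $n^{1/2}$ to $\lambda_0$, and the co-sufficient distribution still provides exact control of the level. Proposition 3.1 shows that, under (3.2), no further first-order improvement is possible without more information about the design or the reduction.

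The power results are asymptotic and worst-case. They do not rank the procedures at the sample sizes simulated by Battey, Rasines and Tang (2025). We have not determined $\lambda^*$ when $\log s$ is comparable to or larger than $\kappa$, and we do not have an explicit test attaining $\lambda_0$ for $s>1$ and large $p$.

## Appendix A. Proofs and derivations

Under (3.2), $\kappa\to\infty$ and $\epsilon\le e^{-\kappa}$. The quantities $s$, $A_*$ and $\lambda_1$ are all $d^{o(1)}$, and $m\ge n-d\ge d$ whenever $|\mathcal E|\le d$. Inequalities in §§A.1, A.4 and A.5 are asserted for all sufficiently late terms of the sequence.

We use the standard concentration bounds, for $Z\sim N(0,I_k)$ and $t\ge0$,
$$
\operatorname{pr}(\|Z\|>\sqrt k+t)\le e^{-t^2/2},\qquad \operatorname{pr}\bigl(\bigl|\|Z\|-\sqrt k\bigr|>1+t\bigr)\le2e^{-t^2/2}. \tag{A.1}
$$

### A.1. Proof of Proposition 3.1

*Construction.* Put $d'=\lfloor d/2\rfloor$ and
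$$
q=\max\Bigl[d',\ \min\bigl\{\lfloor p/2\rfloor,\ \lfloor e^{(1-\gamma)^2A_*^2/2}\rfloor\bigr\}\Bigr],
$$
$$
A=\sqrt{2\log q},\qquad w=(\kappa\log2s)^{1/4},\qquad a=A-w.
$$
Then $w^2/\log 2s\to\infty$, $w=o(\sqrt\kappa)$ and $a\sim A\le A_*$.

There exist $q$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\zeta=3\sqrt{(\log q)/d}$ in absolute value. Indeed, by Hoeffding's inequality, independent normalised sign vectors fail to have this property with probability at most $q^2e^{-d\zeta^2/2}<1$. Note that $\zeta=d^{-1/2+o(1)}$.

Embed these vectors in $\mathbb R^n$ as columns of $X$, and call them the pool. Let $D$ index $d'$ further orthonormal columns, orthogonal to the pool. This is possible because $d+d'\le n$ and $q+d'\le p$. Any remaining columns are arbitrary. The reduction keeps $D$ and the $d'$ pool variables with the largest $|x_j^\top Y|$.

Choose $s$ disjoint blocks of $N=\lfloor q/s\rfloor\ge q/(2s)$ pool variables. The family is indexed by the sets $J$ containing one variable from each block, and has means $\mu_J=a\sum_{j\in J}x_j$. For every pool variable $j$,
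$$
|x_j^\top\mu_J-a\,1(j\in J)|\le sa\zeta\le1. \tag{A.2}
$$
For $\mathcal E\subseteq D$, $\lambda(\mathcal E)=\|\mu_J\|^2\ge sa^2(1-s\zeta)\sim sA^2$. This proves the second assertion.

*Retention.* If $q=d'$, the whole pool is retained. Suppose that $q>d'$. Then $A\le(1-\gamma)A_*$. By (3.3) this forces $\kappa<\log d$, so that $\epsilon=e^{-\kappa}>1/d$.

Define $\tau>0$ by $\tau^2=2\log(12q/d')=A^2-2\log(d'/12)$. Then $\tau^2\le(1-\gamma)^2(A_*^2-2\log d)$, and (3.3) gives $A+\tau\le2(1-\gamma)(\log d)/\sqrt{2\kappa}$. Hence
$$
A-\tau=\frac{2\log(d'/12)}{A+\tau}\ge\{1-o(1)\}\frac{\sqrt{2\kappa}}{1-\gamma}. \tag{A.3}
$$

Write $\xi_j=x_j^\top(Y-\mu_J)$, and let $C$ count the pool variables with $|\xi_j|>\tau$. Suppose that $C\le d'-s$ and that $\xi_j>-(a-\tau-2)$ for all $j\in J$. By (A.2), at most $d'$ pool variables then have $|x_j^\top Y|>\tau+1$, and they include $J$. So $J$ is retained.

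By (A.3), the condition on $(\xi_j)_{j\in J}$ fails with probability at most
$$
s\,e^{-(a-\tau-2)^2/2}\le s\exp\bigl[-\{1-o(1)\}\kappa/(1-\gamma)^2\bigr]\le\epsilon/2.
$$

To bound $C$, take $k=\lceil2\log d\rceil$. A signed sum of $k$ distinct $\xi_j$ has variance at most $k(1+k\zeta)$. Summing over ordered $k$-tuples and signs, and using $k^2\tau^2\zeta\to0$, gives
$$
\mathbb E\{C(C-1)\cdots(C-k+1)\}\le(2q)^k\exp\Bigl\{-\frac{k\tau^2}{2(1+k\zeta)}\Bigr\}\le2(d'/6)^k.
$$
Since $d'-s-k\ge d'/2$, Markov's inequality yields $\operatorname{pr}(C>d'-s)\le2\cdot3^{-k}\le2d^{-2}\le\epsilon/2$. This proves the first assertion.

*Indistinguishability.* Let $\Lambda_J$ be the likelihood ratio of $N(\mu_J,I_n)$ to $N(0,I_n)$, and let
$$
\mathcal G_J=\{x_j^\top Y\le a+w/2\text{ for all }j\in J\}.
$$
Write $\Lambda$ and $\tilde\Lambda$ for the averages over $J$ of $\Lambda_J$ and $\Lambda_J1(\mathcal G_J)$. By (A.2),
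$$
\mathbb E_0|\Lambda-\tilde\Lambda|=1-\mathbb E_0\tilde\Lambda\le s\,e^{-(w/2-1)^2/2}\to0.
$$

For two sets with $|J\cap J'|=i$,
$$
\mathbb E_0\{\Lambda_J\Lambda_{J'}1(\mathcal G_J\cap\mathcal G_{J'})\}=e^{\mu_J^\top\mu_{J'}}\operatorname{pr}_{\mu_J+\mu_{J'}}(\mathcal G_J\cap\mathcal G_{J'}). \tag{A.4}
$$
Here $\mu_J^\top\mu_{J'}\le ia^2+s^2a^2\zeta$. Under the mean $\mu_J+\mu_{J'}$, the sum $\sum_{j\in J\cap J'}x_j^\top Y$ has mean at least $i(2a-2)$ and variance at most $i(1+s\zeta)$. On $\mathcal G_J$ it is at most $i(a+w/2)$. Since $s^2a^2\zeta\to0$, the right side of (A.4) is at most
$$
\{1+o(1)\}\exp\bigl\{ia^2-i(a-w/2-2)^2/2\bigr\}\le\{1+o(1)\}e^{iH},
$$
uniformly in $i$, where $H=a^2/2+a(w/2+2)$.

For independent uniform $J$ and $J'$, the overlap $i$ is binomial with parameters $s$ and $1/N$. Also $\log q=(a+w)^2/2\ge a^2/2+aw$. Therefore
$$
\mathbb E_0\tilde\Lambda^2\le\{1+o(1)\}(1+e^H/N)^s\le\{1+o(1)\}\exp\bigl\{2s^2e^{-a(w/2-2)}\bigr\}\to1,
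$$
because $a\ge w$ and $w^2/\log2s\to\infty$. It follows that $\mathbb E_0|\Lambda-1|\to0$.

Finally, let $\mathcal E\subseteq D$. This model is always retained. Applying the level condition to vectors $\theta$ with support $\mathcal E$, and letting $\theta\to0$, gives $\operatorname{pr}_0(\mathcal E\in\mathcal M)\ge1-\alpha$. The average of $\operatorname{pr}(\mathcal E\in\mathcal M)$ over the family differs from this by at most $\mathbb E_0|\Lambda-1|$. This proves the third assertion. ∎

### A.2. Proof of Proposition 4.2

Ehrhard's (1983) inequality states that, for nonempty closed convex sets $C_1,C_2\subseteq\mathbb R^m$ of positive measure and $0<t<1$,
$$
\Phi^{-1}\bigl[P_0\{tC_1+(1-t)C_2\}\bigr]\ge t\,\Phi^{-1}\{P_0(C_1)\}+(1-t)\,\Phi^{-1}\{P_0(C_2)\}.
$$

The function $\ell=\log(dP_1/dP_0)$ is finite and convex. Define
$$
\psi(x)=\inf\{u:P_0(\ell\le u)\ge\Phi(x)\}.
$$
Then $\psi$ is nondecreasing, and for standard normal $Z$ the variable $\psi(Z)$ has the null law of $\ell$.

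The sets $C_i=\{\ell\le\psi(x_i)\}$ have measure at least $\Phi(x_i)$. On $tC_1+(1-t)C_2$ we have $\ell\le t\psi(x_1)+(1-t)\psi(x_2)$, and by Ehrhard's inequality this set has measure at least $\Phi\{tx_1+(1-t)x_2\}$. Hence $\psi$ is convex.

By the Neyman–Pearson lemma, the greatest power at size $\bar\Phi(y)$ is $\int_y^\infty e^{\psi}\phi$. Write its value at $y=r$ as $\Phi(z')$, so that $z\le z'<\infty$. Put
$$
g(x)=\phi(x-r-z'),\qquad f=e^\psi\phi/g .
$$
The function $f$ is convex, and $(f-1)g$ integrates to zero over each of $(-\infty,r)$ and $(r,\infty)$. So $\{f\le1\}$ is an interval containing a point to the left of $r$.

If $f(r+h)\le1$, then $f\le1$ on $[r,r+h]$. Otherwise $f>1$ on $[r+h,\infty)$. In either case $\int_{r+h}^\infty(f-1)g\ge0$, and
$$
\int_{r+h}^\infty e^\psi\phi\ \ge\ \int_{r+h}^\infty g=\Phi(z'-h)\ge\Phi(z-h).\qquad∎
$$

### A.3. Proof of Proposition 4.3

Put $w_j=\mathbb E_0\varphi_j(G)$, so that $\sum_jw_j\le d$. Let $r=b/h-h/2\ge0$, so that $rh+h^2/2=b$, and let $B=\{j:w_j>\bar\Phi(r)\}$.

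*Pairs with $J\subseteq B$.* We have $\bar\Phi(r)\ge\phi(r+1)\ge e^{-(r+2)^2/2}$ and $2b+(r+2)^2\le(r+h+2)^2$. Hence
$$
|B|\le\min\{p,\ d/\bar\Phi(r)\}\le e^{A^2/2}.
$$
Reject if, for some $J\subseteq B$ with $1\le|J|\le s$, the projection of $G$ on $\mathcal V_J$ has length greater than $\sqrt s+\{sA^2+2\log(2/\alpha)\}^{1/2}$. There are at most $|B|^s$ such sets, so by (A.1) the size is at most $\alpha/2$.

For a pair $(J,\nu)$ with $J\subseteq B$, the length of the projection is at least $\nu^\top G/\|\nu\|\sim N(\|\nu\|,1)$. The power is therefore at least $1-\beta$.

*Other pairs.* Assign each remaining pair to the least $j\in J\setminus B$. For each $j$ that receives positive mass, mix the corresponding laws $N(\nu,I_m)$ with weights proportional to $\pi$. Against this mixture, $\varphi_j$ has power at least $\Phi(z_\epsilon)$. Its size is $w_j=\bar\Phi(r_j)$ for some finite $r_j\ge r$.

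Proposition 4.2 and (4.3) give a test with power at least $\Phi(z_\epsilon-h)\ge1-\beta$ against the mixture, and with size at most $w_je^{-b}$. These sizes sum to at most $de^{-b}=\alpha/2$.

The test that rejects whenever any of the preceding tests does has the required size and average power. ∎

### A.4. Proof of Theorem 5.1

Take $J=\mathcal E^*\setminus\mathcal E$, so that $\nu\in\mathcal V_J$, and write $\lambda=\|\nu\|^2$. Put
$$
b=\log K,\qquad u=\kappa-\sqrt\kappa,\qquad h=(b+u)/\sqrt\lambda,\qquad c=(1+\gamma/2)^{-1}.
$$
Since $\max\{d,(d/s)^s\}\le L\le d^s$, we have $b\ge\kappa$ and $b\sim s\log d$. Thus $\lambda\ge(b+\kappa)^2/(2c\kappa)\ge2\kappa$, and
$$
\frac{h^2}{2}\le c\kappa,\qquad \frac h{\sqrt\lambda}\le\frac{2c\kappa}{b+\kappa}\le c. \tag{A.5}
$$

Let $W=U^\top Y/\sigma$, $a=\|\Pi_JW\|$ and $v=\|W-\Pi_JW\|$. Let $a'\le a$ be the value of $a$ computed from $Y^J$, when $Y^J$ is defined. Consider the event
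$$
\mathcal G=\{KP_J<1,\ a-a'\le h\}.
$$

*Step 1: $\operatorname{pr}(\mathcal G)\to1$.* We have $a\ge\nu^\top W/\|\nu\|\sim N(\sqrt\lambda,1)$ and $v^2\sim\chi^2_{m-k}$. So, with probability tending uniformly to one,
$$
a\ge\sqrt\lambda-\kappa^{1/4},\qquad v^2\le m+m^{3/4}.
$$
Assume these inequalities. By (A.5),
$$
a-h\ge(1-c)\sqrt\lambda/2,\qquad ah-h^2/2\ge y:=b+(1-c)\kappa/2 .
$$

The null density of $a$ given $\|W\|$ is
$$
g(x)\propto x^{k-1}(\|W\|^2-x^2)^{(m-k-2)/2},\qquad 0<x<\|W\|,
$$
which is log-concave. It satisfies
$$
\log\frac{g(a-h)}{g(a)}\ge\frac{m-k-2}{2}\log\Bigl(1+\frac{2y}{m+m^{3/4}}\Bigr)-\frac{sh}{a-h}.
$$
The first term is $y-o(1)$, because $y$ and $k$ are $d^{o(1)}$ and $m\ge d$. By (A.5), the second is $O(s\kappa/b)=O(1)$. Hence $g(a-h)/g(a)>e^b=K$.

Let $\bar G$ be the upper tail function of $g$. By log-concavity, $g(x-h)/g(x)$ is nondecreasing in $x$, so
$$
\bar G(a-h)>K\bar G(a)=KP_J .
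$$
Thus $KP_J<1$. Since $\bar G(a')=KP_J$, we also have $a'>a-h$. So $\mathcal G$ occurs.

*Step 2: retention after deflation.* Let $\mathbb E_0$ refer to the Gaussian law with the same $\sigma$, whose mean is the projection of $X\theta$ on $\mathcal X$. The likelihood ratio of the true law to this one is $f(Y)=\exp(\nu^\top W-\lambda/2)$.

Because $\nu\in\mathcal V_J$, on $\mathcal G$ we have $f(Y)\le e^{h\sqrt\lambda}f(Y^J)=Ke^uf(Y^J)$. By (5.1),
$$
\begin{aligned}
\operatorname{pr}\{\mathcal G,\ J\not\subseteq\hat{\mathcal E}(Y^J)\}
&\le Ke^u\,\mathbb E_0\bigl[f(Y^J)\,1\{J\not\subseteq\hat{\mathcal E}(Y^J),\ KP_J<1\}\bigr]\\
&=e^u\operatorname{pr}\{J\not\subseteq\hat{\mathcal E}(Y)\}\le e^{-\sqrt\kappa}.
\end{aligned}
$$
The test therefore fails to reject with probability at most $\epsilon+\operatorname{pr}(\mathcal G^c)+e^{-\sqrt\kappa}$, which tends uniformly to zero. ∎

### A.5. Proof of Theorem 3.1

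Since $1-\alpha>\beta$ and $\gamma$ is arbitrary, Proposition 3.1 gives $\liminf\lambda^*/\lambda_0\ge1$. For the upper bound we first compare the conditional law (4.1) with a Gaussian law.

Let $\tilde P_\nu$ be the law of $\tilde RQ$, where $Q$ has density proportional to $\exp(\sqrt m\,\nu^\top q)$ on the unit sphere and $\tilde R^2\sim\chi^2_m$ is independent of $Q$. In particular, $\tilde P_0=N(0,I_m)$.

**Lemma A.1.** *Under (3.2) there is a sequence $\delta\to0$ such that, for all $m\ge d$, all $\|\nu\|^2\le4\lambda_1$ and all measurable $f:\mathbb R^m\to[0,1]$,*
$$
\int f\,dN(\nu,I_m)\le e^\delta\int f\,d\tilde P_\nu+4e^{-\kappa}.
$$

*Proof.* By (4.2), the logarithm of $dN(\nu,I_m)/d\tilde P_\nu$ at $g$ is at most
$$
\Delta(g)=(1-\sqrt m/\|g\|)\,\nu^\top g .
$$
For $G\sim N(\nu,I_m)$, outside an event of probability at most $4e^{-\kappa}$,
$$
\bigl|\|G\|-\sqrt m\bigr|\le\|\nu\|+1+\sqrt{2\kappa},\qquad|\nu^\top G|\le\|\nu\|^2+\|\nu\|\sqrt{2\kappa}.
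$$
Both bounds are at most $d^{o(1)}$, so there $\Delta(G)\le d^{-1/2+o(1)}=:\delta$. ∎

Fix $0<\gamma<1$, a design, a reduction, and a model $\mathcal E$ with $|\mathcal E|\le d$. All the estimates below are uniform in the last three. Let $\Theta$ be the set of $(\theta,\sigma)$ satisfying (3.1) and
$$
(1+\gamma)\lambda_0\le\lambda(\mathcal E)\le2\lambda_1 .
$$
We construct a test of $\mathcal E$ with conditional size at most $\alpha/2$ given $S$, and with power at least $1-\beta$ throughout $\Theta$.

*Step 1: conditioning.* For $(\theta,\sigma)\in\Theta$, put $J=\mathcal E^*\setminus\mathcal E$ and $\nu'=R\nu/(\sigma\sqrt m)\in\mathcal V_J$. Generate $\tilde R$ independently of the data. By (4.1), the law of $G=\tilde RQ$ given $S$ is $\tilde P_{\nu'}$. Call $(\theta,\sigma)$ *regular at $S$* if
$$
(1+\gamma/2)\lambda_0\le\|\nu'\|^2\le4\lambda_1,\qquad \operatorname{pr}(J\not\subseteq\hat{\mathcal E}\mid S)\le\kappa e^{-\kappa}.
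$$
The variable $R^2/\sigma^2$ is noncentral $\chi^2_m$ with noncentrality $o(m)$, so $R^2/(m\sigma^2)\to1$ in probability. By Markov's inequality, the last condition fails with probability at most $1/\kappa$. Thus the true parameter is regular at $S$ with probability $1-o(1)$, uniformly over $\Theta$.

*Step 2: average power.* Take a finitely supported prior on $\Theta$ and fix $S=(t,r)$. Define
$$
\varphi_j(g)=\operatorname{pr}\bigl(j\in\hat{\mathcal E}\mid Y=t+rUg/\|g\|\bigr),
$$
the probability being over any randomisation in the reduction. Then $\sum_j\varphi_j\le d$. For a regular parameter and $j\in J$, Lemma A.1 gives
$$
\int(1-\varphi_j)\,dN(\nu',I_m)\le\epsilon':=(e^\delta\kappa+4)e^{-\kappa}.
$$

Apply Proposition 4.3 with $(\alpha/2,\beta/2,\epsilon')$ in place of $(\alpha,\beta,\epsilon)$. Take $\pi$ to be the posterior law of $(J,\nu')$ given $S$, conditioned on regularity; if regularity has posterior probability zero, nothing is needed at this $S$. Here $z_{\epsilon'}\sim\sqrt{2\kappa}$ and $\kappa\le b\sim\log d$. Hence $h\sim\sqrt{2\kappa}$ and $s(A+1)^2\sim\lambda_0$, so regularity ensures the required lower bound on $\|\nu'\|$.

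We obtain a test of size at most $\alpha/2$ whose $\pi$-average power against the laws $N(\nu',I_m)$ is at least $1-\beta/2$. By Lemma A.1, its $\pi$-average power against the actual laws $\tilde P_{\nu'}$ is at least $1-\beta/2-o(1)$.

Now consider, for each $S$, the Neyman–Pearson test of size $\alpha/2$ of uniformity of $Q$ against the full posterior mixture of the laws (4.1). This test is jointly measurable in $(S,Q)$, because its likelihood ratio is jointly continuous. Its posterior average power is at least that of the test just obtained. By Step 1, its power averaged over the prior is at least $1-\beta/2-o(1)\ge1-\beta$.

*Step 3: uniform power.* Let $\Psi$ be the set of tests $\psi:\mathbb R^n\to[0,1]$ with null conditional size at most $\alpha/2$ for almost every $S$. The size constraint is equivalent to $\mathbb E_0[\{\psi(Y)-\alpha/2\}f(S)]\le0$ for all bounded measurable $f\ge0$, under any one null law. So $\Psi$ is convex and weak-* compact in $L^\infty(\mathbb R^n)$.

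We use the following case of Sion's (1958) minimax theorem. If a function on the product of a compact convex set and a convex set is affine and continuous in each argument, then the maximum over the first set and the infimum over the second may be interchanged.

Average power is such a function of $\psi\in\Psi$ and of the finitely supported prior, the priors carrying the total variation topology. By Step 2, a single $\psi\in\Psi$ has power at least $1-\beta$ throughout $\Theta$.

*Step 4: the confidence set.* Let $\mathcal M$ consist of those $\mathcal E\subseteq\hat{\mathcal E}$ that are rejected neither by this test nor by the deflation test at level $\alpha/2$. By Proposition 5.1, $\mathcal M$ has level $\alpha$. Step 3 covers noncentralities from $(1+\gamma)\lambda_0$ to $2\lambda_1$, and Theorem 5.1 covers those above $2\lambda_1$. So $\mathcal M$ has resolution $(1+\gamma)\lambda_0$. Letting $\gamma\to0$ gives $\limsup\lambda^*/\lambda_0\le1$. ∎

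### A.6. Proof of Proposition 5.2

Write $\rho=k_1/k$. Let $X$ consist of $k$ stacked copies of $k^{-1/2}I_p$, with $p\to\infty$, and let $\sigma=1$. Under $\theta=0$, the split-sample reduction retains some variable $j$ with probability at most $d/p$. Let the only nonzero entry of $\theta$ be $\theta_j=a=\sqrt{2\log p}+z_\epsilon+1$. The empty model then has noncentrality $a^2\to\infty$.

Variable $j$ has the largest absolute full-sample marginal statistic, except with probability at most
$$
2p\,\bar\Phi(\sqrt{2\log p})+\bar\Phi(z_\epsilon+1),
$$
which is eventually below $\epsilon$.

By the Neyman–Pearson lemma, the split-sample reduction retains $j$ with probability at most $\Phi(a\sqrt\rho-z_{d/p})$. This tends to zero because $z_{d/p}\sim a$. When $j$ is not retained, the $F$ statistic from the remaining observations has a central numerator and an independent noncentral denominator. The test then rejects with probability at most $\alpha$. ∎

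### A.7. Proof of Proposition 6.1

Let the columns of $X$ be the vectors $u\in\{-1,1\}^n$, and consider the means $au$. Choose $a$ so that $n\bar\Phi(a)=c:=\log(2/\epsilon)$. Then $a^2\sim2\log n$, and $n\bar\Phi(a+t/a)\to ce^{-t}$ for every fixed real $t$.

The reduction finds the $k$ coordinates with the smallest $|Y_i|$. It retains the $d=2^k$ columns that agree with the signs of $Y$ on all other coordinates.

For $t>0$, the true column is retained if no $i$ has $u_iY_i<-t/a$ and at most $k$ indices have $u_iY_i\le t/a$. By Markov's inequality, the failure probability is at most $ce^{-t}+ce^t/k+o(1)$. This is below $\epsilon$ for suitable $t$ and $k$ depending only on $\epsilon$.

If $u'\ne\pm u$, the model $\{u'\}$ has noncentrality
$$
a^2\{n-(u^\top u')^2/n\}\ge4a^2(1-1/n)\ge7\log n
$$
for large $n$.

Let $u$ be uniformly distributed, and let $\mathcal H$ be the event that $\mathcal M$ contains $\{u\}$ and no one-variable model other than $\{u\}$ and $\{-u\}$. Estimate $u$ by taking any one-variable model in $\mathcal M$ and multiplying its column by a random sign. This succeeds with probability at least $\operatorname{pr}(\mathcal H)/2$.

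The Bayes estimator is the sign vector of $Y$, which succeeds with probability $(1-c/n)^n\le\epsilon/2$. So $\operatorname{pr}(\mathcal H)\le\epsilon$. Since $\{u\}\in\mathcal M$ with probability at least $1-\alpha-\epsilon$, the result follows. ∎
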